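# Successive approximations in weighted supremum norms at the rate of the contraction at infinity

Claude

*Autonomous unpublished manuscript*

**Summary.** We study Markov decision processes with countably many states and an arbitrary decision space under the two assumptions of Wessels: in a weighted supremum norm the rewards are bounded and the transition matrices contract with modulus $\rho<1$. Let $\sigma\le\rho$ be the geometric rate at which the weighted process can survive outside large finite sets. We show that a correction of finitely many components in each step makes the successive approximations, and the values of the accompanying stationary strategies, converge in norm with asymptotic rate at most $\sigma$ per evaluation of the optimal return operator. No ergodicity, compactness or smoothness is assumed, but the constants involved are large. Over the models with a given $\sigma$, this rate is best possible for procedures that know the model only through maximization steps. Policy iteration does not always attain it.

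**1. Introduction.** Let $\mathcal S$ be a finite or countable set of states and $\mathcal K$ an arbitrary set of decisions. Decision $k$ in state $i$ earns $r_i^k$ and moves the system to $j$ with probability $p_{ij}^k$. The missing mass $1-\sum_jp_{ij}^k\ge0$ accounts for stopping or discounting. Decision sets that depend on the state are covered by repeating decisions.

A policy $f:\mathcal S\to\mathcal K$ has a reward vector $r(f)$ and a transition matrix $P(f)$. A sequence of policies $s$ is a strategy, with total expected reward $V(s)$, and $f^{(\infty)}$ denotes the stationary strategy $(f,f,\dots)$. Taking suprema componentwise, put
$$V:=\sup_sV(s),\qquad L_fv:=r(f)+P(f)v,\qquad Uv:=\sup_fL_fv .$$

Wessels [19] assumed that, in some weighted supremum norm, the $r(f)$ are bounded and $\|P(f)\|\le\rho<1$. His main theorem says that $V$ is the fixed point of $U$ and that successive approximations produce stationary strategies which are $\varepsilon$-optimal in norm. After $n$ steps the loss is of order $\rho^n$, apart from the tolerance in the maximization. The hypotheses have since been relaxed in many ways; see Peng, Stachurski and Yang [14] for a recent treatment. Our subject is the *rate*, by which we mean the upper limit of the $n$-th root of the error.

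An equivalent weight can lower $\rho$ towards the spectral radius of the decision process (van Hee and Wessels [7]). Gauss–Seidel and stopping time methods replace $U$ by other operators (van Nunen [13]). Anchored iterations improve the factor in front of $\rho^n$ in the bound for $\|Uv-v\|$ (Lee and Ryu [10], Zurek and Chen [21], Bravo, Cominetti and Lee [3]). Lower bounds of order $\rho^n$ have been given by Goyal and Grand-Clément [6] and, for general contractions, by Jang and Ryu [8].

The faster rates known to us need more structure. The extrapolation of MacQueen [11] removes one slow mode and gains under ergodicity conditions (Morton and Wecker [12]). Several modes can be removed when a single policy is evaluated (Lee, Rakhsha, Ryu and Farahmand [9]). Policy iteration is superlinear under a smoothness condition (Puterman and Brumelle [15]), or for finitely many states and compact decision sets with continuous data (Bokanowski, Maroso and Zidani [2]).

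Here we keep exactly the assumptions of [19] and replace $\rho$ by a number $\sigma$ that does not depend on the data in any finite set of states. It never exceeds the spectral radius and can be much smaller. In a controlled queue with discount factor $\beta$ whose upward probability is at most $p<\frac12$ in all high states, ordinary iteration can have rate $\beta$, whereas $\sigma\le2\beta\sqrt{p(1-p)}$.

Several ingredients are borrowed. Treating a finite-dimensional part by Newton's method and iterating on the rest is the idea of Shroff and Keller [17] for smooth maps. Bertsekas [1] corrects value iteration at one recurrent state. That convexity can replace smoothness in Newton's method is known in finite dimensions (Qi and Sun [16]), and the counting in lemma 2 is an instance of quantitative differentiation (Cheeger [4]). The obstacle in our setting is that $U$ need not be directionally differentiable in norm, because different states may have kinks at different scales. We therefore apply convexity only to excursions that start in a finite set, viewed as functions of all the recent values on that set.

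Section 2 introduces $\sigma$ and the excursion operators. Section 3 gives two procedures and the main theorems. Section 4 contains the lower bounds, and section 5 the queueing example and some complements.

**2. Norms and excursion operators.** For a positive function $\mu$ on $\mathcal S$ put
$$\|v\|:=\sup_i\mu(i)|v(i)|,\qquad \|A\|:=\sup_i\mu(i)\sum_j|a_{ij}|\,\mu^{-1}(j),$$
and let $\mathbb V$ be the space of vectors of finite norm. The following holds throughout.

**Assumptions.**

1) $\|r(f)\|\le M<\infty$ for all $f$.
2) $\|P(f)\|\le\rho<1$ for all $f$.

Write $H:=(1-\rho)^{-1}$. From [19] we use that $L_f$ and $U$ are monotone $\rho$-contractions of $\mathbb V$, that they map the ball of radius $MH$ into itself, and that their fixed points are $V(f^{(\infty)})$ and $V$.

Replacing $v(i)$, $r_i^k$, $p_{ij}^k$ by $\mu(i)v(i)$, $\mu(i)r_i^k$, $\mu(i)p_{ij}^k\mu^{-1}(j)$ carries the problem isometrically into one with weight $1$ (cf. Veinott [18]). In the constructions and proofs we therefore take $\mu\equiv1$. A number added to a vector is added to each component.

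For a finite set $F\subset\mathcal S$, let $J$ be the diagonal matrix with zeros on $F$ and ones elsewhere. Put $\theta_0(F):=1$ and
$$\theta_n(F):=\sup_{f_1,\dots,f_n}\|P(f_n)J\cdots P(f_1)J\| .$$
This sequence is submultiplicative, is bounded by $\rho^n$, and does not increase when $F$ is enlarged. The *radius at infinity* is
$$\sigma:=\inf_{F\text{ finite}}\ \lim_{n\to\infty}\theta_n(F)^{1/n}.$$
The term $F=\emptyset$ is the joint spectral radius of the $P(f)$. The definition resembles the tail formulas for the essential spectral radius of a single kernel (Wu [20]), but we shall not use that connection.

Fix $F$ with $N\ge1$ elements and write $\theta_n$ for $\theta_n(F)$. Let $v_F$ be the restriction of $v$ to $F$. For $x\in\mathbb R^F$, let $[v,x]$ be the vector that equals $x$ on $F$ and $v$ elsewhere. Finite-dimensional spaces carry the maximum norm.

Given $t\ge1$, policies $\pi=(f_1,\dots,f_t)$ and $X=(x_0,\dots,x_{t-1})\in(\mathbb R^F)^t$, define $L_\pi(v;X):=u_t$, where
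$$u_0:=v,\qquad u_j:=L_{f_j}[u_{j-1},x_{j-1}] .$$
Define $U_t(v;X)$ by the same recursion with $U$ in place of each $L_{f_j}$. Thus $U_t$ is the value of a $t$-stage problem that ends at the next visit to $F$, with a terminal reward depending on the time of that visit. We write $X^*:=(V_F,\dots,V_F)$.

**Lemma 1.** Let $\Lambda$ be $L_\pi$ or $U_t$.

a) $\Lambda$ is monotone in $(v,X)$, and $L_\pi\le U_t$.

b) $\|\Lambda(v;X)-\Lambda(v';X')\|\le\theta_t\|v-v'\|+\min\Big\{\rho\|X-X'\|,\ \sum_{j=0}^{t-1}\theta_{t-1-j}\|x_j-x_j'\|\Big\}$.

c) $L_\pi$ is affine, the components of $U_t$ are convex, and $U_t(V;X^*)=V$.

**Proof.** Part a) follows from the monotonicity of $L_f$ and $U$. In the affine map $L_\pi$, the vector $v$ is multiplied by $P(f_t)J\cdots P(f_1)J$, and $[0,x_j]$ is multiplied by $P(f_t)J\cdots P(f_{j+2})J\,P(f_{j+1})$. These matrices have norms at most $\theta_t$ and $\theta_{t-1-j}$. If $v=v'$, induction on $j$ also gives $\|u_j-u_j'\|\le\rho\|X-X'\|$. This proves b) for $L_\pi$.

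Choosing nearly maximizing policies in each stage shows that $U_t=\sup_\pi L_\pi$. Hence $U_t$ inherits b) and is convex. The last identity follows from $UV=V$. □

Next fix an integer $m\ge2$ with $m^m\ge2H$, and put
$$\eta:=m^{-m},\qquad B:=2mN\eta^{-1}(1+2/\eta)^{mN}.$$
For $1\le t\le m$, $Y\in(\mathbb R^F)^t$ with $\|Y\|\le1$, and $\tau>0$, consider the difference quotient
$$D_t(Y;\tau):=\tau^{-1}\big(U_t(V;X^*+\tau Y)-V\big)_F .$$
By lemma 1 it is nondecreasing in $\tau$, has Lipschitz constant at most $1$ in $Y$, and has norm at most $1$.

Call an interval $[\tau',\tau]\subset(0,\infty)$ *regular* if
$$D_t(Y;\tau)\le D_t(Y;\tau')+2\eta\qquad\text{for all }t\le m\text{ and }\|Y\|\le1,$$
and *exceptional* otherwise. Subintervals of a regular interval are regular.

**Lemma 2.** A family of exceptional intervals with disjoint interiors has at most $B$ members.

**Proof.** Call $Y$ a grid point if its coordinates lie in $\eta\mathbb Z\cap[-1,1]$. Let $\Phi(\tau)$ be the sum of all components of $D_t(Y;\tau)$, over all $t\le m$ and all grid points $Y$. There are at most $mN(1+2/\eta)^{mN}$ terms, each nondecreasing with values in $[-1,1]$. So the total increase of $\Phi$ is at most $\eta B$.

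Every $Y$ with $\|Y\|\le 1$ is within $\eta/2$ of a grid point. Over an exceptional interval some term of $\Phi$ therefore increases by more than $\eta$. □

**3. Approximation procedures.** An *evaluation of $U$* at $v$ supplies $Uv$ and, for a tolerance $\delta>0$ of our choice, a policy $f$ with $L_fv\ge Uv-\delta$. This is the maximization step of [19], and it is the operation we count.

Both procedures start from any $v_0\in\mathbb V$ with $v_0\le V$, for instance $v_0=-MH$. Step $n$ determines $d_n:=\|Uv_{n-1}-v_{n-1}\|$ and a policy $f_n$ with
$$L_{f_n}v_{n-1}\ge Uv_{n-1}-\eta(1-\rho)d_n .\tag{1}$$
If $d_n=0$, then $v_{n-1}=V$, and the tolerance $(1-\rho)\varepsilon$ gives an $\varepsilon$-optimal stationary strategy for any $\varepsilon>0$. We disregard this case.

Procedure I puts $u_n:=L_{f_n}v_{n-1}$, and procedure II puts $u_n:=Uv_{n-1}$. Both then raise the components in $F$:
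$$v_n:=[u_n,x_n],\qquad\text{where }(u_n)_F\le x_n\le V_F .\tag{2}$$
The choice of $x_n$ is described below.

We group $m$ consecutive steps into a *block*, and $B$ consecutive blocks into a *period*. Within a block we renumber the iterates as $v_0,\dots,v_m$ and write
$$e:=\|V-v_0\|,\qquad x_0:=(v_0)_F,\qquad X_t:=(x_0,\dots,x_{t-1}),\qquad\pi_t:=(f_1,\dots,f_t).$$
Then $u_t=L_{\pi_t}(v_0;X_t)$ in procedure I, and $u_t=U_t(v_0;X_t)$ in procedure II.

**Lemma 3.** Suppose that (2) holds in every step, and put $e_n:=\|V-v_n\|$.

a) We have $v_n\le V$ and
$$d_n\le e_{n-1}\le Hd_n,\qquad e_n\le(\rho+\eta(1-\rho))e_{n-1},\qquad\|V-V(f_n^{(\infty)})\|\le He_{n-1}.$$

b) Within a block, $u_t\ge U_t(v_0;X_t)-\eta e$.

c) If a block satisfies
$$\|V_F-x_t\|\le H(3\theta_t+6H\eta)\,e\qquad(1\le t<m),\tag{3}$$
then $\|V-v_m\|\le qe$, where
$$q:=4H\sum_{t=0}^{m-1}\theta_t\theta_{m-1-t}+7H^3\eta .$$

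**Proof.** a) If $v_{n-1}\le V$, then $u_n\le v_n\le V$. The components of $V-v_{n-1}$ lie in $[0,e_{n-1}]$, and those of $V-Uv_{n-1}$ lie in $[0,\rho e_{n-1}]$. Hence $d_n\le e_{n-1}\le d_n+\rho e_{n-1}$, and (1) gives the bound for $e_n$. Moreover
$$0\le V-L_{f_n}V\le V-L_{f_n}v_{n-1}\le e_{n-1}.\tag{4}$$
Multiplying by $(I-P(f_n))^{-1}$ gives the last assertion.

b) Put $\bar u_t:=U_t(v_0;X_t)$ and $\bar u_0=u_0=v_0$. If $\bar u_{t-1}\le u_{t-1}+\eta e$, then by (1) and $d_t\le e$,
$$\bar u_t=U[\bar u_{t-1},x_{t-1}]\le Uv_{t-1}+\rho\eta e\le u_t+\eta e .$$

c) Inequality (3) also holds for $t=0$. By b) and lemma 1,
$$\|V-v_m\|\le\|V-u_m\|\le\eta e+\theta_me+\sum_{t=0}^{m-1}\theta_{m-1-t}\|V_F-x_t\| .$$
Insert (3), and use $\theta_m\le\theta_0\theta_{m-1}$ and $\sum_t\theta_t\le H$. □

If a period begins with error $e'$ and ends with error $e''$, we call it *regular* when the interval $[e'',He'/\eta]$ is regular. The procedures never have to recognize regular periods. They must ensure (2) always, and (3) in regular periods.

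*Procedure I.* In step $t$ of a block, solve the $N$ linear equations
$$y=L_{\pi_t}(v_0;y,\dots,y)_F\tag{5}$$
and put $x_t:=\max\{y,(u_t)_F\}$. The constant term and the $N$ columns of the affine map $y\mapsto L_{\pi_t}(v_0;y,\dots,y)$ follow from those for $t-1$ by $N+1$ multiplications with $P(f_t)$.

**Lemma 4.** Procedure I satisfies (2) in all steps, and (3) in all blocks of a regular period.

**Proof.** The right-hand side of (5) is a monotone $\rho$-contraction in $y$. Its value at $V_F$ is at most $V_F$, because $v_0\le V$. Hence (5) has a unique solution and $y\le V_F$. This gives (2) by induction.

In a regular period the interval $[e,2e]$ is regular. Put $Y:=(X_t-X^*)/e$, so that $\|Y\|\le1$, and consider the affine function
$$\ell(\tau):=\big(L_{\pi_t}(V;X^*+\tau Y)-V\big)_F .$$
Since $L_{\pi_t}\le U_t$,
$$\ell(2e)\le2eD_t(Y;2e)\le2eD_t(Y;e)+4\eta e .$$
By lemmas 1 and 3b),
$$L_{\pi_t}(V;X_t)\ge u_t\ge U_t(V;X_t)-(\theta_t+\eta)e ,$$
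so $\ell(e)\ge eD_t(Y;e)-(\theta_t+\eta)e$. It follows that
$$\ell(0)=2\ell(e)-\ell(2e)\ge-(2\theta_t+6\eta)e .$$
Replacing the first argument $V$ by $v_0$ costs at most $\theta_te$. So the contraction in (5) moves $V_F$ by at most $(3\theta_t+6\eta)e$, and its fixed point is within $H(3\theta_t+6\eta)e$ of $V_F$. □

The second procedure avoids the extra multiplications. It finds its corrections from values of $U$ alone, by measuring the difference quotients once in each period.

*Procedure II.* Let $v$ be the iterate at the start of a period. The first evaluation of the period gives $d:=\|Uv-v\|$. Put
$$\tau_0:=Hd/\eta,\qquad w:=v+Hd,\qquad W:=(w_F,\dots,w_F).$$
Let $\lceil Y\rceil$ be $Y$ with its coordinates rounded up to multiples of $\eta$. For $t\le m$ and $\|Y\|\le1$, tabulate
$$\widehat D_t(Y):=\tau_0^{-1}\big(U_t(w;W+\tau_0\lceil Y\rceil)-v\big)_F .$$
This takes at most $m(1+2/\eta)^{mN}\le B$ evaluations of $U$, all of which are counted.

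In each block of the period put $\tau:=H\|Uv_0-v_0\|$. In step $t$ define
$$\Psi(x):=(u_t)_F-\tau\widehat D_t\big((X_t-x)/\tau\big),$$
where $x$ is subtracted from every entry of $X_t$. Starting from $x=(u_t)_F$, replace $x$ by $\max\{x,\Psi(x)\}$ until it no longer changes. The result is $x_t$.

**Lemma 5.** Procedure II is well defined. It satisfies (2) in all steps, and (3) in all blocks of a regular period.

**Proof.** Assume (2) for the earlier steps. By lemma 3a) we have $v\le V\le w=v+\eta\tau_0$ and
$$e\le\tau\le He\le H^2d\le\tau_0\le He'/\eta .$$
The two arguments of $U_t$ in the table exceed $V$ and $X^*+\tau_0Y$ by amounts in $[0,\eta\tau_0]$ and $[0,2\eta\tau_0]$ respectively. Lemma 1 therefore gives
$$D_t(Y;\tau)\le D_t(Y;\tau_0)\le\widehat D_t(Y)\le D_t(Y;\tau_0)+4\eta .\tag{6}$$

For $(u_t)_F\le x\le V_F$, both $x$ and the entries of $X_t$ lie between $V_F-e$ and $V_F$. So $\Psi(x)$ is defined for such $x$. The map $\Psi$ is monotone and takes finitely many values. By (6) and $v_0\le V$,
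$$\Psi(V_F)\le\big(U_t(v_0;X_t)-U_t(V;X_t)+V\big)_F\le V_F .$$
Hence the inner iteration stays below $V_F$ and stops at an $x_t$ with $x_t\ge\Psi(x_t)$. This proves (2).

In a regular period $[\tau,\tau_0]$ is regular, so (6) gives $\widehat D_t\le D_t(\,\cdot\,;\tau)+6\eta$. From $x_t\ge\Psi(x_t)$ and lemma 1b) we now obtain
$$0\le V_F-x_t\le\big(U_t(V;X_t+V_F-x_t)-U_t(v_0;X_t)\big)_F+6\eta\tau\le\theta_te+\rho\|V_F-x_t\|+6H\eta e ,$$
which implies (3). □

From now on $v^{(n)}$ and $f^{(n)}$ denote the latest iterate and the latest policy after $n\ge1$ evaluations of $U$, including those spent on tables. We write $V^{(n)}$ for the value of the stationary strategy that uses $f^{(n)}$.

**Theorem 1.** Let assumptions 1 and 2 hold. Suppose that $F$ has $N\ge1$ elements, that $\theta_n(F)\le C\kappa^n$ for all $n\ge0$, and that $0<\kappa<\lambda<1$. Then there are integers $m$ and $n_0$, depending only on $N,C,\kappa,\lambda,\rho$, such that both procedures satisfy, for every $v_0\le V$ in $\mathbb V$ and every $n\ge1$,
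$$\|V-v^{(n)}\|\le\lambda^{n-n_0}\|V-v_0\|,\qquad\|V-V^{(n)}\|\le H\lambda^{n-n_0}\|V-v_0\| .$$

**Proof.** Choose $m\ge2$ with $m^m\ge2H$ and
$$4HC^2m\kappa^{m-1}+7H^3m^{-m}\le\lambda^{m+1}.\tag{7}$$
Every sufficiently large $m$ will do. By lemmas 3, 4 and 5, a regular period multiplies the error by at most $\lambda^{(m+1)B}$.

Every step multiplies the error by at most $1-1/(2H)$. Since $2H\le1/\eta$,
$$\frac{mB}{2H}\ge\eta B\ge\frac2\eta\ge\ln\frac H\eta .$$
So every period, regular or not, multiplies the error by at most $\eta/H$. The intervals $[e'',He'/\eta]$ of the even-numbered periods therefore have disjoint interiors, and so have those of the odd-numbered periods. By lemma 2, at most $2B$ periods are not regular.

A period uses at most $(m+1)B$ evaluations. After $n$ evaluations, the number $k$ of completed periods is thus at least $n/((m+1)B)-1$. Put
$$n_0:=(m+1)B(2B+2).$$
Among the first $k-1$ periods at least $k-1-2B$ are regular. From the end of these periods onwards (from the start, if $k\le1$), the error is at most $\lambda^{n-n_0}\|V-v_0\|$. This covers $v^{(n)}$ and also the iterate at which $f^{(n)}$ was selected. Lemma 3a) completes the proof. □

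Since $n_0$ is determined by $m$ and $N$, we can dispense with any knowledge of $F$, $C$ and $\kappa$. Enumerate $\mathcal S$, and let $F_m$ consist of the first $m$ states, or of all states if there are fewer. Let $n_0(m)$ be the number $(m+1)B(2B+2)$ formed with $m$ and $N=|F_m|$. Let $m_0\ge2$ be the least integer with $m_0^{m_0}\ge2H$.

The *staged* version of either procedure passes through stages $m=m_0,m_0+1,\dots$. Stage $m$ uses the set $F_m$ and the block length $m$, and lasts for $m\sum_{j=m_0}^{m+1}n_0(j)$ periods.

**Theorem 2.** Under assumptions 1 and 2, and for every $v_0\le V$ in $\mathbb V$, both staged procedures satisfy
$$\limsup_{n\to\infty}\|V-v^{(n)}\|^{1/n}\le\sigma,\qquad\limsup_{n\to\infty}\|V-V^{(n)}\|^{1/n}\le\sigma .$$
Procedure II uses nothing about the model except $\mu$, $\rho$, the starting vector and the $n$ evaluations of $U$.

**Proof.** Let $\sigma<\kappa<\lambda<1$. There are a finite $F$ and a constant $C$ with $\theta_n(F)\le C\kappa^n$ for all $n$. For all $m$ from some $m_1$ on, $F_m$ contains $F$ and (7) holds. The estimates of theorem 1 then apply within stage $m$, with $n_0=n_0(m)$.

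Let $c$ be the number of evaluations before stage $m_1$. If evaluation $n$ falls in stage $m+1>m_1$, the length of stage $m$ gives $\sum_{j\le m+1}n_0(j)\le n/m$. Multiplying the estimates of the successive stages, we find
$$\max\big\{\|V-v^{(n)}\|,\ H^{-1}\|V-V^{(n)}\|\big\}\le\lambda^{n-c-n/m}\|V-v_0\| .$$
Since $m\to\infty$ with $n$, both upper limits are at most $\lambda$. Let $\lambda$ decrease to $\sigma$. □

By (1) we have $\|L_{f_n}v_{n-1}-v_{n-1}\|\le2d_n$, and hence $\|V(f_n^{(\infty)})-v_{n-1}\|\le2Hd_n$. With the weight restored, this gives the following algorithm.

*start:* choose $\alpha>0$ and put $v_0:=-MH\mu^{-1}$.

*iteration part:* perform the steps of a staged procedure until $3Hd_n<\alpha$.

*stop:* the strategy $f_n^{(\infty)}$ is $\alpha$-optimal in norm, and
$$v_{n-1}-2Hd_n\mu^{-1}\le V(f_n^{(\infty)})\le V\le v_{n-1}+Hd_n\mu^{-1}.$$

Because $d_n\le e_{n-1}$, the estimates above also apply to the latest $d_n$. For $\alpha\to0$ the algorithm therefore stops after at most $(1+o(1))\log\alpha/\log\sigma$ evaluations if $\sigma>0$, and after $o(|\log\alpha|)$ evaluations if $\sigma=0$.

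**4. Limits to the rate.** Consider any procedure, possibly randomized, that learns about the model only by submitting vectors $v$. In reply it receives a maximizing policy $f$ together with all of $r(f)$ and $P(f)$. Between questions it may compute without restriction. This class contains the method of [19], policy iteration, and procedures I and II.

The next result shows that $\sigma$ in theorem 2 cannot be replaced by a smaller function of $\sigma$. The construction hides a chain, of the kind used in [6], among decoy states.

**Theorem 3.** Let $0<\kappa<1$. For every procedure of this class there are a model with $\mu\equiv1$, $M=1$ and $\sigma=\kappa$, and a rule for breaking ties, with the following property. With probability at least $\frac12$, the estimate $v^{(n)}$ and the stationary strategy proposed after $n$ questions satisfy, for all $n$,
$$\|V-v^{(n)}\|\ge\tfrac12\kappa^n,\qquad\|V-V^{(n)}\|\ge\kappa^{n+1}.$$

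**Proof.** The states form levels $h=0,1,\dots$. Level $h$ is an ordered set of $N_h:=(h+3)2^{h+2}$ states, one of which, $\xi_h$, is marked. On level $0$ the process stops, with reward $1$ in $\xi_0$ and $0$ elsewhere.

On level $h\ge1$ the reward is $0$, and a decision names a target on level $h-1$. The target is reached with probability $\kappa$, and otherwise the process stops. Unmarked targets are always admissible, while $\xi_{h-1}$ is admissible only from $\xi_h$. An inadmissible choice leads to the first unmarked target. The answer to a question $v$ selects the first admissible target that maximizes $v$.

In this model $V(\xi_h)=\kappa^h$ and $V=0$ elsewhere. Also $\theta_n(F)=\kappa^n$ for every finite $F$, so $\sigma=\kappa$.

Choose the marks independently and uniformly. Consider a fictitious run in which, on the levels $h\ge t$, the $t$-th answer treats all targets as admissible. The first $t$ answers are then independent of $(\xi_h)_{h\ge t}$. For each $h$, each of the following $h+3$ events therefore has probability at most $1/N_h$:

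- for a given $t\in\{1,\dots,h+1\}$, the first maximizer on level $h$ of the $t$-th question is $\xi_h$;
- the first maximizer on level $h$ of $v^{(h)}$ is $\xi_h$;
- the policy proposed after $h$ questions names the target $\xi_h$ in state $\xi_{h+1}$.

With probability at least $1-\sum_h2^{-h-2}=\frac12$ none of these events occurs. In that case all fictitious answers are the true ones, so the two runs coincide. On level $n$ some unmarked state then has an estimate at least as large as that of $\xi_n$, which forces an error of at least $\kappa^n/2$. The $n$-th policy earns $0$ from $\xi_{n+1}$ and so loses $\kappa^{n+1}$.

By averaging, some fixed choice of the marks has the same property. □

Adding one isolated state with a loop gives this model any modulus $\rho\in[\kappa,1)$ without changing $\sigma$.

Policy iteration evaluates each policy exactly on all of $\mathcal S$, so one might expect it to be at least as fast as our procedures. This is not the case.

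**Theorem 4.** There is a model satisfying assumptions 1 and 2, with $\sigma=0$, in which policy iteration from a suitable initial policy has unique maximizers and converges with rate exactly $1/20$.

**Proof.** The states are $a_0,a_1$ and $j=0,1,2,\dots$, where indices of $a$ are read modulo $2$. In $a_i$ one chooses any $j\equiv i\pmod2$ and moves there with probability $\frac12$, at no cost. In state $j$ there are four decisions:

| decision | reward | transition probabilities |
|---|---|---|
| $b$ | $0$ | $\frac14$ to each of $a_0,a_1$ |
| $c$ | $-20^{-j}$ | $\frac18$ to each of $a_0,a_1$ |
| $k_i$ $(i=0,1)$ | $-1000\cdot20^{-j}$ | $\frac12$ to $a_i$ |

With $\mu\equiv1$ we have $\rho=\frac12$, $V=0$ and $\theta_2(\{a_0,a_1\})=0$.

For $n\ge1$, let the policy $g_n$ choose $n-1$ in $a_{n-1}$ and $n$ in $a_n$. In state $j$ let it use $b$ if $j\le n-2$, use $c$ if $n-1\le j\le n+1$, and move to $a_{n-1}$ if $j\ge n+2$.

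We measure costs, that is, negative values, in units of $20^{1-n}$, and put $z_j:=20^{n-1-j}$. Under $g_n$ the costs in $a_{n-1}$ and $a_n$ are $0.5375$ and $0.0625$. Indeed, their sum is $0.6$, and they equal $\frac12(1+0.6/8)$ and $\frac12(0.05+0.6/8)$. The four decisions in state $j$ then cost
$$0.15,\qquad z_j+0.075,\qquad1000z_j+0.26875\ \ (\text{to }a_{n-1}),\qquad1000z_j+0.03125\ \ (\text{to }a_n).$$
The unique best decision is $b$ for $j\le n-1$, is $c$ for $n\le j\le n+2$, and is the move to $a_n$ for $j\ge n+3$.

Under $g_n$ itself, the states $j\le n-2$ cost $0.15$. The states $n-1,n,n+1$ cost $1.075$, $0.125$ and $0.0775$. All later states cost between $0.26$ and $0.4$. The unique best choices in $a_n$ and $a_{n+1}$ are therefore $n$ and $n+1$.

Thus the improvement of $g_n$ is $g_{n+1}$, and $\|V-V(g_n^{(\infty)})\|=1.075\cdot20^{1-n}$. □

**5. Extensions and remarks.** The radius $\sigma$ can be estimated by a drift condition. Suppose that $\mu\varphi$ lies between two positive constants and that
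$$\sum_{j\notin F}p_{ij}^k\varphi(j)\le\kappa\varphi(i)\qquad(i\notin F,\ k\in\mathcal K).$$
Iterating this inequality gives $\theta_n(F)\le C\kappa^{n-1}$ for some $C$, so $\sigma\le\kappa$.

For the queue of section 1, let $\mathcal S=\{0,1,\dots\}$ and let all row sums equal $\beta<1$. From $i\ge N\ge1$ the undiscounted process moves to $i+1$ with a controlled probability of at most $p\in(0,\frac12)$, and otherwise to $i-1$. From $i<N$ it moves arbitrarily within $\{0,\dots,N\}$. Periodicity and several closed classes are allowed.

Put $z:=\sqrt{(1-p)/p}$ and $\mu^{-1}(i):=c+z^i$. Assumption 2 holds for large $c$, and assumption 1 allows rewards of order $z^i$. The choice $\varphi(i)=z^i$ gives $\sigma\le2\beta\sqrt{p(1-p)}$, which stays away from $1$ as $\beta\to1$. Ordinary iteration, in contrast, gives $U^n(V-1)=V-\beta^n$.

For procedure I only nearly optimal decisions matter. Given $\gamma>0$, delete in each state $i$ the decisions with $r_i^k+\sum_jp_{ij}^kV(j)<V(i)-\gamma\mu^{-1}(i)$. The remaining model has the same value $V$ and a radius $\sigma_\gamma\le\sigma$. By (4), once the error is at most $\gamma$, every decision that passes the test (1) belongs to this model. From then on the run is also a run in the smaller model. Hence, for procedure I, theorem 2 holds with $\inf_{\gamma>0}\sigma_\gamma$ in place of $\sigma$.

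Our bound for the delay $n_0$ is exponential in $mN$, and so is the size of the table in procedure II. That procedure shows what the values of $U$ determine, and it is not proposed for computation. Procedure I needs no table, and by lemma 3a) each of its steps obeys the error bound of an ordinary step with the same tolerance.

When $F$, $C$ and $\kappa$ in theorem 1 are known, a bound linear in $N$ is available at the price of the sharp rate. Chen, Li and Yannakakis [5] show that, for a self-map $G$ of $[0,1]^N$ that is nonexpansive in the maximum norm, a point with $\|G(x)-x\|\le\varepsilon$ can be found with $O(N\log(1/\varepsilon))$ evaluations of $G$. Take $\mu\equiv1$ and $0<\varepsilon<\frac12$, and put
$$R:=MH,\qquad t:=\Big\lceil\frac{\log(CH/\varepsilon)}{\log(1/\kappa)}\Big\rceil,\qquad G(x):=U_t(0;x,\dots,x)_F\quad\text{on }[-R,R]^F .$$
If $\|G(x)-x\|\le\varepsilon R/H$, lemma 1 gives $\|x-V_F\|\le2\varepsilon R$, and then $\|U_t(0;x,\dots,x)-V\|\le3\varepsilon R$. This takes $O(Nt\log(H/\varepsilon))$ evaluations of $U$, so that $(1-\rho)^{-1}$ enters only through logarithms.

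**References**

[1] D.P. Bertsekas, A new value iteration method for the average cost dynamic programming problem. *SIAM J. Control Optim.* 36 (1998), 742–759.

[2] O. Bokanowski, S. Maroso and H. Zidani, Some convergence results for Howard's algorithm. *SIAM J. Numer. Anal.* 47 (2009), 3001–3026.

[3] M. Bravo, R. Cominetti and J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996 (2026).

[4] J. Cheeger, Quantitative differentiation: a general formulation. *Comm. Pure Appl. Math.* 65 (2012), 1641–1670.

[5] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries. *J. ACM* (2025). Journal version, with improved bounds, of a paper at STOC 2024.

[6] V. Goyal and J. Grand-Clément, A first-order approach to accelerated value iteration. *Oper. Res.* 71 (2023), 517–535.

[7] K.M. van Hee and J. Wessels, Markov decision processes and strongly excessive functions. *Stochastic Process. Appl.* 8 (1978), 59–76.

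[8] U. Jang and E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947 (2026).

[9] J. Lee, A. Rakhsha, E.K. Ryu and A. Farahmand, Deflated dynamics value iteration. arXiv:2407.10454 (2024).

[10] J. Lee and E.K. Ryu, Accelerating value iteration with anchoring. *NeurIPS* (2023); arXiv:2305.16569.

[11] J. MacQueen, A modified dynamic programming method for Markovian decision problems. *J. Math. Anal. Appl.* 14 (1966), 38–43.

[12] T.E. Morton and W.E. Wecker, Discounting, ergodicity and convergence for Markov decision processes. *Management Science* 23 (1977), 890–900.

[13] J.A.E.E. van Nunen, *Contracting Markov decision processes*. Mathematical Centre Tracts 71, Amsterdam, 1976.

[14] C. Peng, J. Stachurski and J. Yang, Dynamic programming without contractivity. arXiv:2606.12777 (2026).

[15] M.L. Puterman and S.L. Brumelle, On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.* 4 (1979), 60–69.

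[16] L. Qi and J. Sun, A nonsmooth version of Newton's method. *Math. Programming* 58 (1993), 353–367.

[17] G.M. Shroff and H.B. Keller, Stabilization of unstable procedures: the recursive projection method. *SIAM J. Numer. Anal.* 30 (1993), 1099–1120.

[18] A.F. Veinott, Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* 40 (1969), 1635–1660.

[19] J. Wessels, Markov programming by successive approximations with respect to weighted supremum norms. Memorandum COSOR 74-13, Eindhoven, 1974; *J. Math. Anal. Appl.* 58 (1977), 326–335.

[20] L. Wu, Essential spectral radius for Markov semigroups (I): discrete time case. *Probab. Theory Related Fields* 128 (2004), 255–321.

[21] M. Zurek and Y. Chen, Faster fixed-point methods for multichain MDPs. arXiv:2506.20910 (2025).
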